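# STATIONARY POINTS AND ESCAPING ORBITS OF CONTINUOUS SEMIALGEBRAIC MAPS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $X$ be a nonempty polyhedron in $R^n$ and let $F:X\to R^n$ be continuous. A point $x^*$ of $X$ is stationary if $(y-x^*)\cdot F(x^*)\ge 0$ for all $y$ in $X$. Equivalently, $x^*$ is fixed by the map $x\mapsto\Pi(x-F(x))$, where $\Pi$ is nearest point projection onto $X$. For bounded $X$, Brouwer's theorem supplies such a point. For unbounded $X$ and affine $F$, Eaves [9] obtains either a stationary point or a ray in $X$ along which $F$ points backward.

We prove an alternative of this kind for every continuous semialgebraic $F$, with the ray replaced by a run of the iteration itself. It follows from a form of the Brouwer–Lefschetz theorem which needs no compactness.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities, and a map is semialgebraic if its graph is. The *Lefschetz number* of a continuous map of such a set into itself is the alternating sum of its traces on rational homology. It equals one if the set is nonempty and convex.

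**Theorem:** Let $X$ be a locally closed semialgebraic subset of $R^n$. Let $\Phi:R\times X\to X$ be continuous and semialgebraic, and let $\Phi(0,\cdot)$ have nonzero Lefschetz number. For every partition of $R\times X$ into finitely many semialgebraic sets there is a sequence $x_t$, defined for all sufficiently large integers $t$, such that
$$x_{t+1}=\Phi(t,x_t)$$
and all the points $(t,x_t)$ lie in one set of the partition. ☒

If $\Phi$ does not depend on $t$, this says that however $X$ is cut into finitely many semialgebraic pieces, some piece contains an entire forward orbit.

**Corollary 1:** Let $X$ be closed and semialgebraic, and let $\Phi:X\to X$ be continuous and semialgebraic with nonzero Lefschetz number. Then $\Phi$ has a fixed point, or an orbit along which $|x_t|$ increases to infinity and $x_t/|x_t|$ converges. In particular, a polynomial map of $R^n$ into itself whose forward orbits are all bounded has a fixed point. ☒

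**Corollary 2:** Let $X$ be a nonempty polyhedron and let $F$ be continuous and semialgebraic. Either there is a stationary point, or some run of $x_{t+1}=\Pi(x_t-F(x_t))$ tends to infinity with a limiting direction, stays in the relative interior of one face, and has $(x_{t+1}-x_t)\cdot F(x_t)<0$ at every step. ☒

The maps need not be smooth, Lipschitz, invertible or monotone. Continuity alone would not suffice, for Boyles [5] gives a homeomorphism of the plane with bounded orbits and no fixed point. Unlike [9], our argument proves existence only and gives no finite algorithm.

The closest results we know for maps are piecewise linear. Kohlberg [12] finds an invariant half-line for nonexpansive maps, and Simpson [14] shows that a nondegenerate map with two pieces has a fixed point or only divergent orbits. For vector fields, Brunella [6] finds a trajectory tending, in one time direction, to an isolated analytic zero in dimension three; [16, Corollary 8.4] finds a nonoscillating one for polynomial fields in odd dimension. Orbits of maps can grow doubly exponentially and cannot be slowed by a change of time. We use the theory of Aschenbrenner, van den Dries and van der Hoeven [1, 2] for the quantities of polynomial growth, and treat faster growth directly. The Hensel and minimal polynomial arguments in Appendix 2 are adapted from [3, 8, 11]. The idea of realizing such roots by an analytic fixed point argument is taken from [10].

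## 2. CONSTRUCTION

We construct an orbit in an ordered field containing the reals, and then return to real sequences. Two selections are deferred to Section 3, examples are given in Section 4, and the return is justified in Appendices 1 and 2. For standard facts about semialgebraic and o-minimal sets see [4, 7].

The set $X$ is a semialgebraic retract of an open semialgebraic set [7, Chapter 8]. Composing $\Phi$ with the retraction changes neither the Lefschetz number nor, after the first step, the orbits. So assume $X$ is open, and put
$$U=R\times X,\qquad \Psi(t,x)=(t+1,\Phi(t,x)).$$

By Efroymson's theorem [4, Section 8.8], a continuous semialgebraic function on $U$ can be approximated by a smooth semialgebraic one to within any positive continuous semialgebraic error. Fix a smooth semialgebraic $r\ge 3+|t|$ on $U$ with compact sublevel sets. Every continuous semialgebraic function on $U$ is bounded in absolute value by a power of $r$; say $r\circ\Psi\le r^C$.

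Let $\mathcal D$ be the set of $C^1$ functions on $U$ definable in the real field with exponentiation. That structure is o-minimal [15].

**Step One** is to select, for given $f_1=\log r,f_2,\dots,f_l$ in $\mathcal D$, a smooth vector field $\rho$ on $U$ such that for each $i$
$$|df_i(\rho)|\le 1+f_i^2,\qquad df_i(\rho)/f_i\to+\infty\ \text{ uniformly as } |f_i|\to\infty. \tag{1}$$
This is done in Section 3. ☒

**Step Two** is to find, for each $\varepsilon>0$, a point $z_\varepsilon$ which the flow of $\rho$ carries to $\Psi(z_\varepsilon)$ in time $\varepsilon$. ☒

Along $-\rho$ the function $\log\log r$ decreases where $r$ is large, at a rate tending to infinity with $r$. Thus the time $\varepsilon$ map $h$ of $-\rho$ is defined on $U$. Since $\Psi$ raises $\log\log r$ by at most $\log C$, the map $h\circ\Psi$ sends $\{r\le\theta\}$ into itself for large $\theta$. This set is compact and triangulable, and by Hardt triviality it is a deformation retract of $U$ for large $\theta$. As $h$ is homotopic to the identity, the Lefschetz theorem gives a fixed point $z_\varepsilon$ of $h\circ\Psi$.

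Now let $\varepsilon\to0$ along a sequence. If $f_i(z_\varepsilon)$ stays bounded, the first part of (1) gives $f_i(\Psi z_\varepsilon)-f_i(z_\varepsilon)=O(\varepsilon)$. If $|f_i(z_\varepsilon)|\to\infty$, the second part gives
$$\varepsilon^{-1}\big(f_i(\Psi z_\varepsilon)/f_i(z_\varepsilon)-1\big)\to+\infty .$$

Given a convex subring $\mathcal O$ of an ordered field, write $a\preccurlyeq b$ if $a\in b\mathcal O$. Write $a\prec b$ if $b\preccurlyeq a$ fails, and $a\asymp b$ if $a\preccurlyeq b\preccurlyeq a$.

**Step Three** is to obtain an elementary extension ${}^*R$ of the real exponential field, a convex subring $\mathcal O$ closed under $\exp$, a point $\xi$ of $U$ over ${}^*R$, and $0<\varepsilon\prec1$, with the following properties. Write $f$ for $f(\xi)$, $\sigma f$ for $f(\Psi\xi)$, and $\Delta f=\sigma f-f$. Then for all $f$ in $\mathcal D$,
$$f\preccurlyeq 1\ \Longrightarrow\ \Delta f\preccurlyeq\varepsilon, \tag{2}$$
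$$f\succ1\ \Longrightarrow\ \Delta f/f>0\ \text{ and }\ \Delta f/f\succ\varepsilon. \tag{3}$$
☒

These requirements are first order. By Step Two, any finitely many hold in an ultrapower of the reals, with $\xi=(z_\varepsilon)$ and $\mathcal O$ the ring of finite elements. The compactness theorem gives them all.

Since $\Delta t=1$, we get $t\succ1$ from (2) and $t>0$ from (3). Applying (3) to $t$ and (2) to $1/(1+t^2)$ gives
$$t^{-3}\preccurlyeq\varepsilon\prec t^{-1}. \tag{4}$$
Also $\sigma r>r>t$. Approximation to within $r^{-4}$ now shows that (2) and (3) hold for every continuous semialgebraic $f$.

**Step Four** is to form the ring $L_0$ of continuous semialgebraic functions on $U$, modulo the ideal $I$ of those with $|f(\xi)|\le r(\xi)^{-N}$ for all $N$. ☒

This ring is a field, because $f\notin I$ has inverse $f/\max(f^2,r^{-N})$ for large $N$. It inherits the order and the relation $\preccurlyeq$, contains all roots of its positive elements, and has transcendence degree at most $n+1$ over $R$.

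If $f\in I$, then (2) applied to each $r^Nf$ shows that $f\circ\Psi\in I$. So $\sigma$ acts on $L_0$. It preserves the order because positive elements are squares. It extends to the real closure $L$ of $L_0$, where it is onto because the transcendence degree is finite.

The graph of $(\Psi,r)$ is closed and semialgebraic, hence a finite union of sets defined by weak polynomial inequalities. These survive reduction modulo $I$. Therefore the coordinate functions satisfy, in $L$,
$$(t,x)\in U,\qquad \sigma x=\Phi(t,x). \tag{5}$$

A *shift field* is an ordered field containing $R(t)$, where $t$ exceeds every real, with an order preserving automorphism $\sigma$ which fixes the reals and sends $t$ to $t+1$. A *condition* on a tuple $\eta$ is a semialgebraic condition, with real coefficients, on $(t,\eta,\sigma\eta,\dots,\sigma^j\eta)$ for some $j$. A real sequence $\eta_t$ *obeys* it if $(t,\eta_t,\dots,\eta_{t+j})$ satisfies it for all large integers $t$. A shift field is *realizable* if every true condition on a tuple of its elements is obeyed by some real sequence.

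**Step Five** is to show that $L$ is realizable. This occupies the appendices. ☒

For the Theorem, note that the point $(t,x)$ over $L$ lies in one set of the partition. This fact together with (5) is a true condition, so a real sequence obeys it.

For Corollary 1, partition $X$ by the signs of $f(\Phi x)-f(x)$, where $f$ runs through $|x|$, the coordinates of $x$, and the coordinates of $x/(1+|x|)$. These functions are all monotone along the orbit given by the Theorem. If the orbit is bounded, it converges to a fixed point. Otherwise it escapes as asserted.

For Corollary 2, take $\Phi(x)=\Pi(x-F(x))$ and refine the partition by the relative interiors of the faces. The projection inequality gives $(x_{t+1}-x_t)\cdot F(x_t)\le-|x_{t+1}-x_t|^2$, which is negative unless $x_t$ is stationary.

## 3. SELECTING $\rho$ AND $\varphi$

**Lemma 1:** There is a smooth vector field satisfying (1).

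**Proof:** We first claim that for each $M>0$ there is a $T=T(M)$ such that every point of $U$ has a vector $w$ with
$$|df_i(w)|\le1+f_i^2\ \text{ for all } i,\qquad df_i(w)/f_i\ge M\ \text{ whenever } |f_i|\ge T .$$
Otherwise definable choice gives a curve $z(T)$ of counterexamples, which is $C^1$ for large $T$. The set $S$ of those $i$ with $|f_i(z(T))|\ge T$ is eventually constant. It is nonempty, or else $w=0$ would serve. For $i\in S$ and any $j$, o-minimality and l'Hôpital's rule give, along the curve,
$$(\log|f_i|)'>0,\qquad (\arctan f_j)'/(\log|f_i|)'\to0 .$$
So a positive multiple of $z'(T)$ serves as $w$ for large $T$, a contradiction.

Put $\theta_1=1$, $M_j=2^{j+1}\theta_j$, and $\theta_{j+1}=\max(2\theta_j,T(M_j))$. At a given point, call $j$ *vacant* if no $|f_i|$ lies in $[\theta_j,\theta_{j+1})$. All but at most $l$ indices are vacant. Let $w_j$ be the vector for $M_j$, and let $w$ be the sum of $w_j/M_j$ over the vacant $j$ with $\theta_{j+1}\le\max_i|f_i|$. Then $|df_i(w)|\le(1+f_i^2)/2$.

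If $|f_i|\ge1$, the term with index $j$ contributes to $df_i(w)/f_i$ at least $1$ when $|f_i|\ge\theta_{j+1}$, and at least $-2^{-j}$ when $|f_i|<\theta_j$. Hence
$$df_i(w)/f_i\ge J-l-1\quad\text{whenever } |f_i|\ge\theta_{J+1}.$$
Near the given point the same vector satisfies these bounds relaxed to $1+f_i^2$ and $J-l-2$. The bounds are convex in $w$, so a partition of unity gives $\rho$. ☒

In an ordered field containing $R(t)$, with $t$ exceeding every real, call $f$ *moderate* if $|f|\le t^N$ for some $N$, and *negligible* if $|f|\le t^{-N}$ for all $N$. The moderate elements form a valuation ring. A bar over a field denotes its *residue field*, the moderate elements modulo the negligible ones. The negative of the valuation is called the *size* $\nu$. Thus $\nu(fg)=\nu(f)+\nu(g)$, and $f$ is moderate exactly when $\nu(f)\le0$.

Let $\Gamma$ be the group of sizes of $L$, which is also that of $L_0$. It is a finite dimensional ordered rational vector space on which $\sigma$ acts. Let $\Gamma_1$ be the subspace annihilated by a power of $\sigma-1$.

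**Lemma 2:** Given finitely many positive $\gamma$ in $\Gamma\setminus\Gamma_1$, there is an additive map $\varphi:\Gamma\to R$, vanishing on $\Gamma_1$, such that each $\varphi(\sigma^j\gamma)$ tends to $+\infty$ exponentially fast in $j$.

**Proof:** Let $V$ be the real span in ${}^*R/\mathcal O$ of the values $\log f(\xi)$, for positive smooth semialgebraic $f$. Every positive continuous semialgebraic function is within a factor two of such an $f$. Also $\log f\in\mathcal O$ exactly when $f\asymp1$. So $V$ is a finite dimensional ordered real vector space, whose elements have representatives in $\mathcal D$.

By (2) and (3), $\sigma$ acts linearly on $V$, with $\sigma v\ge v$ for $v>0$. It preserves the complete flag of convex subspaces, so its eigenvalues $\lambda$ are real and at least one. Let $V_\lambda$ be the generalized eigenspaces. If $g$ represents a nonzero element of $V_\lambda$, then $\sigma g/g$ differs from $\lambda$ by less than every positive real.

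We may apply (2) and (3) to quotients of such representatives, since the denominators can be made nowhere zero without changing their values at $\xi$ and $\Psi\xi$. They show that
$$y\prec1\quad\text{whenever } \sigma y/y \text{ is bounded above by a real number less than one.} \tag{6}$$
In particular, nonzero elements of $V_\lambda$ dominate those of $V_{\lambda'}$ when $\lambda>\lambda'$.

Let $\lambda>1$ and $0<v\in V_\lambda$. We claim that every nonzero $v_i=(\sigma-\lambda)^iv$ is positive. Let $v_d$ be the last nonzero one, choose representatives $g_i$, and put $y_i=g_i/g_d$. Modulo $\mathcal O$ we have $\sigma g_i=\lambda g_i+g_{i+1}$, with $g_{d+1}=0$. By (6), $g_i/g_d^2\prec1$. Consequently
$$\Delta y_i-y_{i+1}/\lambda\prec1\qquad(i<d).$$
Descend from $y_d=1$. At each stage $\Delta y_i$ is positive and not $\prec1$, so $y_i\succ1$ by (2) and $y_i>0$ by (3). The claim follows.

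If $f$ has size zero, then (3) applied to $t^Nf$ and $t^N/f$ gives $\sigma f\asymp f$. Hence $\nu(f)\in\Gamma_1$ exactly when $\log f\in V_1$. For each given $\gamma=\nu(f)$, the nonzero component $v$ of $\log f$ with largest eigenvalue is therefore positive and has $\lambda>1$.

Finitely many positive vectors do not have zero in their convex hull. So there is a linear functional $\varphi$ on $V$, zero on $V_1$ and positive on all the resulting nonzero $v_i$. It induces an additive map on $\Gamma$. We have $\varphi(\sigma^jv)\ge\lambda^j\varphi(v)$, and the other components contribute $o(\lambda^j)$. ☒

## 4. EXAMPLES

Let $X=R^2$ and $F(x)=x-\Phi(x)$, where
$$\Phi(a,b)=\Big(\frac{a+1}{1+b^2},\,-b\Big).$$
A stationary point would have $b=0$ and $a=a+1$, so there is none. Every run with $b\ne0$ converges to the cycle $(b^{-2},\pm b)$. Only the runs on the axis escape. Thus the starting point in the corollaries cannot be prescribed, and one chosen at random may fail with probability one.

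Next let $\Phi(a,b)=(a^2,b^3)$ on $\{a\ge2,\ b\ge2\}$. Order the rational functions so that $b$ exceeds every real and $a$ exceeds every power of $b$. This order is preserved by $\Phi$, and every positive infinite rational function increases. Yet no real orbit stays in $\{a>b\}$, since $\log a/\log b$ is multiplied by $2/3$ at each step. This is why $\mathcal D$ contains logarithms: by (6), the construction never produces that order.

## APPENDIX 1: POLYNOMIAL GROWTH

Here we embed the residue field $\bar L$ in a realizable shift field $k$ in which linear difference equations can be solved.

A *difference polynomial* of order $d$ is a polynomial $P(Y)$ in $Y,\sigma Y,\dots,\sigma^dY$ which involves $\sigma^dY$. Its partial derivatives are written $\partial_iP$. Its *complexity* is the triple (order, degree in $\sigma^dY$, total degree), ordered lexicographically, with constants lowest. Partial derivatives of a nonconstant $P$ have lower complexity. A zero of a nonzero difference polynomial over $K$ is called *$\sigma$-algebraic* over $K$.

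Inside a real closed shift field, let $K\langle y\rangle$ be the real closure of the field generated by a shift subfield $K$ and all shifts of $y$. We use two reductions.

**(R1)** To show that $K\langle y\rangle$ is realizable it suffices to treat conditions on tuples $(\eta,y)$ with $\eta$ in $K$. Indeed, every element is a semialgebraic function of finitely many shifts of such a tuple.

**(R2)** Let $P$ have least complexity among the nonzero polynomials over $K$ vanishing at $y$. Then any true condition on $(\eta,y)$ follows, for real sequences, from three things: the equation $P(y)=0$; finitely many true inequalities $Q(y)>0$, with $Q$ of lower complexity; and a true condition on a larger tuple from $K$ containing all the coefficients.

To see (R2), use Thom's lemma. The equation and the signs of the successive derivatives of $P$ in $\sigma^dY$ determine $\sigma^dy$ semialgebraically from the coefficients and $y,\dots,\sigma^{d-1}y$. Eliminate the higher shifts in this way. What remains are sign conditions on polynomials of order less than $d$, each of which is either the zero polynomial over $K$ or is nonzero at $y$.

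A *pre-H-field* is an ordered field with a derivation and a convex valuation ring, such that $f\preccurlyeq1\prec g$ implies $g'/g>0$ and $f'\prec g'/g$. A *Hardy field* is a field of germs at $+\infty$ of real functions which is closed under differentiation. We use the following results about the class of *H-closed* fields.

**(H1)** Every pre-H-field embeds in an H-closed field, which may be taken $\aleph_1$-saturated. An H-closed field is a real closed pre-H-field in which every element has an antiderivative, and every $f\preccurlyeq1$ differs from a constant by an element $\prec1$. See [1, Sections 10.5, 11.7, 14.5].

**(H2)** Let $E\supseteq R(t)$ be H-closed, with the reals constant, $t>0$, $t\succ1$ and $t'=1$. Then $E$ satisfies the same first order sentences with parameters in $R(t)$ as any maximal Hardy field. Indeed, maximal Hardy fields are H-closed [2]. H-closed fields eliminate quantifiers after two predicates are added [1, Theorem 16.0.1], and these predicates are uniquely determined on the grounded field $R(t)$ [1, Section 16.3].

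**(H3)** For such $E$, every monic linear differential operator over $E[i]$ is onto and is a product of first order operators. This is [2, Corollaries 8 and 9] together with (H2).

**Constructing $k$.** On residue fields use the non-Archimedean norm
$$\|f\|=\inf\{e^q: q\text{ rational},\ |f|\le t^q\}.$$
Nonzero reals have norm one. Applying (2) and (4) to $f/t^q$ gives $\|\Delta f\|\le\|f\|/e$ on $\bar L_0$. On the completion of $\bar L_0$ the series
$$D=\log\sigma=\Delta-\Delta^2/2+\cdots$$
therefore converges. It defines a derivation, by the formal identity $\log(AB)=\log A+\log B$ for commuting operators. We have $Dt=1$, and $\|Df-\Delta f\|<\|\Delta f\|$ unless both $Df$ and $\Delta f$ vanish.

For $f\preccurlyeq1\prec g$ in $\bar L_0$, statements (2)–(4) give $\Delta g/g>0$, $\Delta f\prec\Delta g/g$ and $t^{-3}\prec\Delta g/g$. The last relation lets the first two pass to the completion, whose valuation ring we take to be the convex hull of that of $\bar L_0$. So the completion, with $D$, is a pre-H-field. Embed it in an $\aleph_1$-saturated $E$ by (H1).

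In $E$, as in a Hardy field containing $R(t)$,
$$f\preccurlyeq t^q\ \Longrightarrow\ f'\preccurlyeq t^{q-1}, \tag{7}$$
because $(f/t^q)'\prec1/t$. Thus the derivation induces a derivation $D$ of norm at most $1/e$ on $\bar E$. The field $\bar E$ is real closed, and it is complete by saturation. With $\sigma=\exp D$ it is a shift field containing $\bar L_0$, and hence its real closure $\bar L$.

Let $k$ be the real closed shift field of elements of $\bar E$ which are $\sigma$-algebraic over $R(t)$. It contains $\bar L$. For positive $c$ in $k$ and large $N$ we have $D(t^Nc)\ge0$. Since $\Delta f$ has the sign of $Df$,
$$\sigma c/c\ge(1+1/t)^{-N}. \tag{8}$$

**Lemma 3:** Every operator $\Lambda=\sigma^q+c_{q-1}\sigma^{q-1}+\dots+c_0$ over $k$ maps $k$ onto $k$, and factors as $(\sigma-z_1)\cdots(\sigma-z_q)$ with $z_j$ in $k[i]$.

**Proof:** It suffices to work over $\bar E[i]$. Indeed, solutions of $\Lambda u=b$ with $b\in k$ are $\sigma$-algebraic, and we may take real parts. Also a right factor $\sigma-z$ satisfies $\sum_j c_j\,z\,\sigma z\cdots\sigma^{j-1}z=0$, where $c_q=1$, so $z$ is $\sigma$-algebraic.

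For factorization we show that a monic $\Lambda\ne\sigma^q$ of order $q>1$ is reducible. Let $c$ be a root of largest norm of the ordinary polynomial with the same coefficients. Apply the automorphism $\sigma\mapsto c\sigma$ of the operator ring and make $\Lambda$ monic again. Its coefficients now have norm at most one, and its reduction modulo elements of norm less than one has the root $1$.

Suppose the reduction has another root. Then it is a product of two coprime factors of positive degree. The operator product of $A$ and $B$ differs from their ordinary product by at most $\|A\|\|B\|/e$, so the usual Hensel iteration is still a contraction, and it lifts the factorization.

Otherwise the reduction is $(z-1)^q$. Let $T$ be the action of $\sigma$ on the $q$-dimensional module $\bar E[i][\sigma]/\bar E[i][\sigma]\Lambda$. Then $\|T\|\le1$ and $\|(T-1)^q\|<1$. So $\nabla=\log T$ converges, and $\nabla(fv)=(Df)v+f\nabla v$. Lift the matrix of $\nabla$ to $E[i]$. Factoring, by (H3), an operator of least order annihilating a nonzero vector gives a $\nabla$-invariant line. Normalize a generator to have largest coordinate $1$, and reduce it to $\bar E[i]$. The resulting line is invariant under $T=\exp\nabla$, so $\Lambda$ is reducible.

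It remains to show that $\sigma-z$ is onto. If $\|z-1\|\ge1$, invert $\Delta-(z-1)$ by a geometric series. Otherwise $\log(z^{-1}\sigma)=D-a$ for some $a$, and $z^{-1}\sigma-1$ is $D-a$ times an invertible operator. So for moderate $a,b$ in $E[i]$ we need a moderate solution of $u'-au=b$, up to a negligible error.

Take an exact solution $u$ by (H3). If it is not moderate, then $b/u$ is negligible. Every $g\succ1$ in $E$ has $g'/g\succ(1/t)'=-t^{-2}$. Applied to real and imaginary parts and their inverses, this shows that $b/u$ has an antiderivative $\theta\prec1$, and that $\theta\preccurlyeq t^2b/u$. Then $u\theta$ is moderate, and $(u\theta)'-au\theta=b+b\theta$ with $b\theta$ negligible. ☒

**Lemma 4:** Let $\Lambda$ be as in Lemma 3, and let $p\ge0$ be an integer. There is a true finite system of strict polynomial inequalities, on a tuple from $k$ containing the $c_i$, with the following property. Suppose real sequences obey the system. Let $g_t(u)$ be continuous real functions of $u_t,\dots,u_{t+d}$ which are $O(t^{-p-2q-1})$ uniformly for $|u_s|\le s^{-p}$. Then
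$$u_{t+q}+\sum_{i<q}c_i(t)u_{t+i}=g_t(u)$$
has a real solution for large $t$, with $|u_t|\le t^{-p}$.

**Proof:** Include the real and imaginary parts of the $z_j$ in the tuple. Require the coefficients of $\tilde\Lambda=\prod(\sigma-z_j)$ to differ from those of $\Lambda$ by less than $t^{-2q-1}$. For each $j$ and each integer $p'$ from $p$ to $p+2q$, require one of the following which is true in $k$:
$$|z_j|(1+1/t)^{p'}>1,\qquad\text{or}\qquad |z_j|(1+1/t)^{p'}<1+t^{-2}.$$

Consider $u_{t+1}-z_j(t)u_t=b_t$ for $t\ge t_0$, with $b_t=O(t^{-p'-2})$. In terms of $t^{p'}u_t$ the forcing term is $O(t^{-2})$. Sum from infinity in the first case and from $t_0$ in the second. This gives a solution $u_t=O(t^{-p'})$, linear in $b$, with a bound independent of large $t_0$.

Composition gives a right inverse $\mathcal G$ of $\tilde\Lambda$, taking $O(t^{-p-2q})$ to $O(t^{-p})$. On bounded sets it is continuous for pointwise convergence. For large $t_0$ the map
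$$u\mapsto\mathcal G\big((\tilde\Lambda-\Lambda)u+g(\operatorname{Re}u)\big)$$
sends the compact convex set of complex sequences with $|u_t|\le t^{-p}$ into itself. It has a fixed point by the Schauder–Tychonoff theorem. Take its real part. ☒

**Lemma 5:** The field $k$ is realizable.

**Proof:** First take a true finite system of strict inequalities $Q(t,\eta,\dots,\sigma^j\eta)>0$. Choose $N$ with $|\eta|<t^N$ and all $Q>t^{-N}$. Lift $\eta$ to $E$ and replace its shifts by their Taylor polynomials of high order. The inequalities with these margins still hold, and by (H2) they hold for some Hardy field germs. By (7), the Taylor remainders are below any prescribed power of $1/t$ once the order is high enough. So the values of these germs at the integers obey the system.

Now take any true condition on a tuple. A finitely generated $\sigma$-algebraic extension in characteristic zero, with $\sigma$ of infinite order, is generated by one element and its shifts [13]. So by (R1) and (R2) over $R(t)$, we need only realize $P(y)=0$, of order $d$, together with inequalities $Q(y)>0$. We include $\pm\partial_dP$ among the $Q$.

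Put $c_i=\partial_iP(y)/\partial_dP(y)$. Choose $N$ with $|y|<t^N$ and all $Q(y)>t^{-N}$, and then choose $p$ large. The first paragraph gives real sequences $\tilde y_t$, $c_i(t)$ which obey these bounds, the system of Lemma 4, and
$$\Big|\frac{P(\tilde y)}{\partial_dP(\tilde y)}\Big|<t^{-p-2d-1},\qquad \Big|\frac{\partial_iP(\tilde y)}{\partial_dP(\tilde y)}-c_i\Big|<t^{-2d-1}.$$
For $|u_t|\le t^{-p}$, the terms of $P(\tilde y+u)/\partial_dP(\tilde y)$ nonlinear in $u$ are $O(t^{N'-2p})$, with $N'$ independent of $p$. For large $p$, Lemma 4 therefore solves $P(\tilde y+u)=0$, and every $Q(\tilde y+u)$ remains positive. ☒

## APPENDIX 2: FASTER GROWTH

We place $L$ in a larger field and enlarge a realizable subfield until it contains $L$.

By [11], the real closed valued field $L$ embeds in the Hahn field $\mathbb M=k((\Gamma))$, compatibly with sizes and residues. The field $\mathbb M$ is real closed, and every nest of balls in it has a common point.

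We extend $\sigma$ from $L$ to $\mathbb M$. Take a transcendence basis of $k$ over $\bar L$, and send each member to its shift in $k$. This gives an isomorphism between two ordered valued subfields of $\mathbb M$, which extends to their real closures. The field $\mathbb M$ is a maximal immediate extension of both. Such extensions are unique in residue characteristic zero [11], so the isomorphism extends to an automorphism of $\mathbb M$. It induces the given $\sigma$ on the residue field $k$.

A *ball* of radius $\nu(s)$ is a set $B=\{a+su:\nu(u)\le0\}$ with $s\ne0$. Call a difference polynomial $Q$ *steady* on $B$ if $Q=0$, or if every nonconstant coefficient of $Q(a+sY)$ has smaller size than $Q(a)$. This does not depend on the choice of $a$ and $s$, and it passes to smaller balls. A nonzero steady polynomial has constant size and sign on $B$.

Suppose $P$ is nonconstant and all $\partial_iP$ are steady on $B$. Put
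$$\delta(\gamma)=\max_i\big(\nu(\partial_iP(a))+\sigma^i\gamma\big).$$
This is an increasing bijection of $\Gamma$, independent of $a\in B$. On a ball of radius $\gamma$ inside $B$, the linear coefficients of $P(a+sY)$ have largest size $\delta(\gamma)$, and the nonlinear coefficients have smaller size. So $P$ fails to be steady on that ball exactly when $\nu(P(a))\le\delta(\gamma)$.

**Lemma 6:** Suppose in addition that $P$ is not steady on $B$, and let $a\in B$. Then $P$ has a zero lying in every ball $B'$, with $a\in B'\subseteq B$, on which $P$ is not steady.

**Proof:** We may assume $P(a)\ne0$. For $b\in B$ with $P(b)\ne0$, let $B_b$ be the ball about $b$ of radius $\delta^{-1}(\nu(P(b)))$. It suffices to find a zero in $B_a$. Suppose there is none.

If $b'\in B_b\subseteq B_a$, then $B_{b'}\subseteq B_b$. Since nests have common points, Zorn's lemma gives a minimal $B_b$ inside $B_a$. Let $\nu(s)$ be its radius. The residue of $P(b+sY)/P(b)$ is $1$ plus a nonzero linear difference operator applied to $Y$. By Lemma 3 it has a zero in $k$. This gives $b'\in B_b$ with $\nu(P(b'))<\nu(P(b))$, contrary to minimality. ☒

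We note a special case. Let $P$ be nonconstant with moderate coefficients, let $a$ be moderate, and let $P(a)$ be negligible. Suppose that each $\partial_iP$ is either the zero polynomial or has size zero at $a$. Then $P$ has a zero with the same residue as $a$.

**Lifting the residue field.** Let $K_0$ be a maximal shift subfield of $\mathbb M$ consisting of moderate elements. It is real closed.

Suppose a moderate $a$ has a residue not represented in $K_0$. That residue is $\sigma$-algebraic, so there is a nonzero $P$ over $K_0$ of least complexity with $P(a)$ negligible. Let $d$ be its order. The special case gives a zero $y$ with the same residue. The residues of $y,\dots,\sigma^{d-1}y$ are algebraically independent over $K_0$, and $K_0\langle y\rangle$ is algebraic over the field these elements generate. So it consists of moderate elements, contrary to maximality.

Thus $K_0$ is isomorphic to $k$, and it is realizable by Lemma 5.

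**Lifting the sizes.** Consider groups $G$ of positive elements of $\mathbb M$ which are closed under roots, satisfy $\sigma G=G$, and have as their elements of size zero exactly the positive elements of $K_0$. Take a maximal one.

Suppose $m>0$ has size outside $\nu(G)$. Take a rational dependence modulo $\nu(G)$ among the sizes of $m,\dots,\sigma^dm$, with $d$ least. It gives
$$(1+\theta)\prod_i(\sigma^im)^{n_i}\in G,$$
with integers $n_i$, $n_d\ne0$, and $\theta$ negligible. After clearing denominators, the special case of Lemma 6 solves $\prod_i(1+\sigma^iu)^{n_i}=1+\theta$ with $u$ negligible. Adjoining rational powers of $m(1+u)$ and its shifts enlarges $G$. Hence $\nu(G)=\Gamma$.

Choose a tuple $m=(m_i)$ in $G$ whose sizes form a basis of $\Gamma$ extending a basis of $\Gamma_1$. Then
$$\sigma m_i=c_i\prod_jm_j^{A_{ij}}, \tag{9}$$
with rational $A_{ij}$ and positive $c_i$ in $K_0$. Moreover,
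$$\sigma\mu>\mu\quad\text{for every }\mu\in G\text{ of positive size.} \tag{10}$$
Indeed, write $\mu=cf(1+\theta)$, with positive $c\in K_0$, positive $f\in L_0$, and negligible $\theta$. Applying (3) to $f/t^{N+1}$ gives $\sigma f/f\ge(1+1/t)^{N+1}$ for every $N$. Together with (8) this proves (10).

**Realizing the sizes.** We show that $K_1=K_0\langle m\rangle$ is realizable. Take a true condition on $(\eta,m)$ with $\eta$ in $K_0$, and eliminate the shifts of $m$ by (9). Every nonzero polynomial in $m$ over $K_0$ has just one term of largest size. So the condition follows from (9), positivity of $m$, a true condition on a tuple from $K_0$, and finitely many inequalities
$$\mu=c\prod_jm_j^{a_j}>1,\qquad \mu\in G,\quad\nu(\mu)>0 .$$

Whenever a listed $\mu$ has positive size in $\Gamma_1$, add $\sigma\mu/\mu$ to the list. This process ends because $\sigma-1$ is nilpotent on $\Gamma_1$. By (10) every listed element exceeds one. Those of size zero lie in $K_0$.

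Realize the tuple from $K_0$, enlarged to contain all the coefficients. Include in its condition the inequalities $\mu>1$ of size zero, the identities relating the coefficients of $\mu$ and $\sigma\mu/\mu$, and bounds $t^{-N}<c<t^N$ for the coefficients.

First choose the $m_i$ with sizes in $\Gamma_1$. Some additive map $\Gamma_1\to R$ is positive on all the listed positive sizes in $\Gamma_1$. At a large time $t_0$, let the $\log m_i(t_0)$ be given by a large multiple of this map, and continue by (9). The inequalities $\mu>1$ with sizes in $\Gamma_1$ hold at $t_0$. They persist by induction, since each such $\mu$ of positive size is multiplied at each step by another listed element. The logarithms of these sequences grow at most polynomially, because this block of $A$ is unipotent.

For the remaining $\log m_i$, equation (9) is a linear recurrence with constant coefficients and polynomially bounded forcing. It has a polynomially bounded solution: sum forward for eigenvalues of modulus at most one, and from infinity for the others. Add to it the homogeneous solution $\varphi(\sigma^t\nu(m_i))$, where $\varphi$ comes from Lemma 2 applied to the listed sizes outside $\Gamma_1$. For every listed $\mu$ of such a size, $\log\mu(t)$ now tends to $+\infty$. All the inequalities are obeyed, so $K_1$ is realizable by (R1).

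**Reaching $L$.** By Zorn's lemma there is a maximal realizable real closed shift subfield $K$ of $\mathbb M$ containing $K_1$. Suppose $y\in L\setminus K$.

The field $K$ has all the sizes and residues of $\mathbb M$. So for each $a\in K$ there is $a'\in K$ with $\nu(y-a')<\nu(y-a)$. Hence the balls about points $a\in K$ with radius $\nu(y-a)$ form a nest with no smallest member and no common point in $K$.

Since $L$ has finite transcendence degree, $y$ is a zero of a nonzero difference polynomial over $K$. That polynomial is steady on no ball of the nest. Let $P$ have least complexity among polynomials over $K$ which are steady on no ball of the nest. Its partial derivatives are steady on some ball of the nest. By Lemma 6 with $a=y$, it has a zero $y^*$ lying in every ball of the nest. Thus $y^*\notin K$, and no nonzero polynomial of lower complexity vanishes at $y^*$.

We show that $K\langle y^*\rangle$ is realizable. By (R1) and (R2) we must realize $P(y^*)=0$, finitely many inequalities $Q(y^*)>0$ of lower complexity, and a condition on a tuple from $K$.

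Choose a ball of the nest on which all $Q$ and all $\partial_iP$ are steady. Let $\nu(s)$ be its radius, with $s\in K$, and choose $a\in K$ in a strictly smaller ball of the nest. Then $\nu(P(a))<\delta(\nu(s))$. Divide $P(a+sY)$ by the last of its linear coefficients of largest size. The result is
$$\sigma^qY+\sum_{i<q}c_i\,\sigma^iY-g(Y),$$
where the $c_i$ lie in $K_0$ and every coefficient of $g$ is negligible.

All the data just chosen lie in $K$. Realize them together with the given condition on $K$ and the following true conditions:

- the system of Lemma 4 with $p=0$ holds;
- the divisor is nonzero, and the coefficients of $g$ are less than $t^{-2q-1}$ in absolute value;
- each $Q(a)$ exceeds the sum of the absolute values of the other coefficients of $Q(a+sY)$.

Lemma 4 gives a real sequence with $|u_t|\le1$ such that $a_t+s_tu_t$ obeys $P=0$. By the last condition it also obeys every $Q>0$. So $K\langle y^*\rangle$ is realizable, contrary to the maximality of $K$.

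Therefore $L\subseteq K$, and $L$ is realizable. This completes Step Five and the proof of the Theorem. ☒
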